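# A Query-Optimal Method for Grammatical Inference of Linear Languages from Representative Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a method that identifies a canonical linear grammar from a representative sample and a membership oracle, both with structural information. Let the grammar have $m$ variables and $k$ letters, and let the derivations of the sample have $n$ prefixes. Takada's bound for this problem is $((3k+1)n)^2$ queries, and Angluin's analysis gives $O(kmn)$. Our algorithm is not told $m$, runs in polynomial time, and makes at most
$$\min\{\,mn-m(m+1)/2,\ \ (n-1)(n-2)/2\,\}$$
queries, whatever the alphabet. For deterministic algorithms and alphabets of at least $n-1$ letters, the second bound is exactly optimal as a function of $n$, and the first is optimal to within $n-1$ queries. For every alphabet of at least two letters and $3\le m\le n/8$, an algorithm that is not told $m$ needs $\Omega(mn)$ queries, even if it is randomized. The upper bounds also hold for context-free grammars in which no variable has two productions of the same shape.

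## 1. Introduction

Grammatical inference asks for a grammar of an unknown language on the basis of finitely many observations. In one classical form of the problem, the learner receives a *representative sample*, a set of positive examples that together use every production. It may then ask whether strings of its own choice belong to the language. It never receives a counterexample, so it must decide by itself when its grammar is correct. The main cost of such a method is the number of queries.

Pao and Carr (1978) studied this problem for regular sets. Angluin (1981) solved it with polynomially many queries, and needed only strings that reach every live state. Takada (1987) carried her method over to linear languages by regarding derivations as words of a regular control set. His sample and his oracle display derivations by brackets. His algorithm LID makes at most $((3k+1)n)^2$ queries, where $k$ is the size of the alphabet and $n$ is the number of prefixes of the sample derivations (his Theorems 5.4–5.6).

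We know two ways of lowering this bound with published methods. Counting refinements as Angluin does gives $O(kmn)$ queries for a grammar with $m$ variables. The factor $k$ arises because every prefix is extended by every letter. Alternatively, the tree learner of Besombes and Marion (2004), surveyed by Kasprzik (2012), tests every subtree of the sample in every context of the sample. This avoids the factor $k$, but the table is quadratic in $n$ even for one sample string and a small grammar. Structural learners such as that of Sakakibara (1990) use equivalence queries, which are not available here.

In this paper we avoid both costs. We arrange the shapes of the productions of each conjectured variable in a cycle. Wherever the sample uses one shape, we check only the next one. Because the sample is representative, these checks certify all the other shapes (Lemma 3.3). A successful check also stays valid when the conjecture is refined (Lemma 3.2). The resulting algorithm CID makes at most $mn-m(m+1)/2$ queries (Theorem 5.3). With one query omitted, it also makes at most $(n-1)(n-2)/2$ (Theorem 5.4). For instance, if $k$ and $m$ are of order $\sqrt n$, both earlier bounds are at least of order $n^2$, while ours is of order $n^{3/2}$. The factor $k$ also disappears from the problem of Pao and Carr (Corollary 5.6).

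We then show that little or nothing more can be gained. Over alphabets of at least $n-1$ letters, $(n-1)(n-2)/2$ is the exact worst-case number of queries, and no deterministic algorithm improves the first bound by more than $n-1$ (Theorem 6.2). Over a fixed alphabet, our gain on Angluin's bound is a constant factor, and the order $mn$ is necessary for algorithms that are not told $m$, provided $3\le m\le n/8$ (Theorem 6.3).

Refining a partition of the prefixes is Angluin's idea, and keeping the separating tests in a tree is due to Kearns and Vazirani (1994). The adversary in Theorem 6.2(a) is adapted from Liu and Mukherjee (2022). To our knowledge, the cyclic check and the resulting bounds for representative samples are new.

The upper bounds use only the determinism condition in Takada's definition of a canonical grammar. We therefore prove them for all context-free grammars that satisfy this condition.

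## 2. Preliminaries

Let $\Sigma$ be an alphabet of $k$ letters, not containing "[" or "]", and let $\lambda$ be the null string. In a context-free grammar $G=\langle N,\Sigma,\Pi,S\rangle$ we assume that every variable occurs in a derivation of a terminal string from $S$. We put $m=|N|$.

A grammar is *linear* if each right side contains at most one variable. It is in *linear normal form* if its productions have the forms $A\to aB$, $A\to Ba$, $A\to a$ and $S\to\lambda$. The *parenthesis grammar* $[G]$ has a production $A\to[\alpha]$ for each production $A\to\alpha$ of $G$. We write $K(A)$ for the set of terminal strings derived from $A$ in $[G]$, so that $K(S)=L([G])$.

DEFINITION. The *shape* of a production $A\to u_0B_1u_1\cdots B_ru_r$, where $u_i\in\Sigma^*$ and $B_i\in N$, is the string $f=u_0S^0u_1\cdots S^0u_r$. Here $S^0$ is a fixed new symbol. We call $r$ the *rank* of $f$ and write the production as $A\to f(B_1,\dots,B_r)$. The set of shapes of the productions of $A$ is denoted by $D(A)$.

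A *skeleton* is a finite tree $f(t_1,\dots,t_r)$, where $f$ is a shape of rank $r\ge0$ and the $t_i$ are skeletons. We identify it with the string $[u_0t_1u_1\cdots t_ru_r]$, from which the tree is recovered by matching brackets.

DEFINITION. A grammar is *shape-deterministic* if no variable has two productions of the same shape. A grammar in linear normal form is *canonical* if it is shape-deterministic and distinct variables generate distinct subsets of $\Sigma^*$.

The second notion is Takada's. The first corresponds to deterministic top-down tree automata (Gécseg and Steinby, 1984). In a shape-deterministic grammar, $K(A)$ contains no skeleton whose root is outside $D(A)$, and for a production $A\to f(B_1,\dots,B_r)$ we have
$$f(t_1,\dots,t_r)\in K(A)\iff t_i\in K(B_i)\text{ for all }i.\tag{1}$$

**Proposition 2.1.** *Every nonempty context-free language has a shape-deterministic grammar, which can be taken linear if the language is linear.*

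*Proof.* Start from a grammar, linear if the language is, with no production of the form $A\to B$. Let a variable $A$ have right sides $\alpha_1,\dots,\alpha_p$. Put $A_1=A$, introduce new variables $A_2,\dots,A_p$, and use instead the productions $A_i\to\alpha_i$ for $i\le p$ and $A_i\to A_{i+1}$ for $i<p$. The language is unchanged, and the productions of each $A_i$ have distinct shapes. ∎

DEFINITION. A finite set $R\subseteq L([G])$ is a *representative sample* for $G$ if every production is used in a derivation of some member of $R$. An algorithm *identifies* $G$ from $R$ if, given $R$ and a membership oracle for $L([G])$, it outputs a grammar $G'$ with $L([G'])=L([G])$.

For a linear grammar, a skeleton is a path. The sequence of its shapes is its *associate word*, and the associate words of $L([G])$ form a regular set, the *control set* of $G$. In linear normal form, the possible shapes are the right sides of the $3k+1$ productions of Takada's universal grammar. Thus identifying a canonical grammar is exactly the task of LID.

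## 3. Representation Theorem for Partitions of a Sample

In Sections 3–5, $G$ is shape-deterministic and $R$ is a representative sample for $G$. In this section we give three conditions under which a partition of the positions in $R$ yields a grammar for $L([G])$.

DEFINITION. The *address* of a node of a skeleton is the sequence $(f_1,i_1)\cdots(f_p,i_p)$ that lists, for each proper ancestor from the root downward, its shape and the number of the child taken. Let $P$ be the set of addresses of nodes in $R$. For $\mu\in P$, let $D(\mu)$ be the set of shapes that occur in $R$ at address $\mu$. An *item* is a pair $(\mu,f)$ with $f\in D(\mu)$.

Let $v$ be the number of addresses and $e$ the number of items, and put $n=e+1$. For a linear grammar, the items correspond to the nonempty prefixes of the associate words of $R$. Hence $n$ is Takada's parameter.

**Lemma 3.1.**

*(a) In the derivations of $R$, all nodes with address $\mu$ carry the same variable $A_\mu$. For an item $(\mu,f)$ with $f$ of rank $r$, the grammar has the production $A_\mu\to f(A_{\mu(f,1)},\dots,A_{\mu(f,r)})$.*

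*(b) For every variable $A$ and every $f\in D(A)$, there is an item $(\nu,f)$ with $A_\nu=A$.*

*Proof.* Every root carries $S$. The variable and the shape at a node determine the production used there, and hence the variables of the children. This gives (a) by induction on the length of $\mu$. Part (b) says that $R$ is representative. ∎

In particular, $m\le v\le e$.

Let $\mathcal U$ be a partition of $P$. We write $U_\mu$ for the block containing $\mu$, and put $D(U)=\bigcup_{\mu\in U}D(\mu)$ for a block $U$. Fix a linear order on the shapes occurring in $R$. For $f\in D(U)$, let $\mathrm{next}_U(f)$ be the least element of $D(U)$ greater than $f$. If there is none, let it be the least element of $D(U)$.

DEFINITION.

1. $\mathcal U$ is *safe* if $A_\mu=A_\nu$ implies $U_\mu=U_\nu$.
2. $\mathcal U$ is *consistent* if $U_\mu=U_\nu$ and $f\in D(\mu)\cap D(\nu)$ imply $U_{\mu(f,i)}=U_{\nu(f,i)}$ for all $i$ up to the rank of $f$.
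3. An item $(\mu,f)$ is *closed* in $\mathcal U$ if $\mathrm{next}_{U_\mu}(f)\in D(A_\mu)$.

A safe partition has at most $m$ blocks. By Lemma 3.1 it satisfies
$$D(\mu)\subseteq D(A_\mu)\subseteq D(U_\mu)\qquad\text{for all }\mu\in P.\tag{2}$$

**Lemma 3.2.** *An item that is closed in $\mathcal U$ is closed in every safe refinement of $\mathcal U$.*

*Proof.* Let $(\mu,f)$ be the item. Let $U$ and $U'\subseteq U$ be the blocks of $\mu$ before and after the refinement, and put $g=\mathrm{next}_U(f)$. Both $f$ and $g$ lie in $D(A_\mu)$. By (2), applied to the refinement, both lie in $D(U')$. So the cycle $D(U')$ arises from the cycle $D(U)$ by deleting elements other than $f$ and $g$. Hence $\mathrm{next}_{U'}(f)=g$. ∎

**Lemma 3.3.** *If $\mathcal U$ is safe and every item is closed, then $D(A_\mu)=D(U_\mu)$ for all $\mu\in P$.*

*Proof.* Let $U=U_\mu$ and $f\in D(A_\mu)$. By Lemma 3.1(b) there is an item $(\nu,f)$ with $A_\nu=A_\mu$, and $\nu\in U$ by safety. This item is closed, so $\mathrm{next}_U(f)\in D(A_\mu)$. Thus $D(A_\mu)$ is a nonempty subset of $D(U)$ that is mapped into itself by the cyclic permutation $\mathrm{next}_U$. It must be all of $D(U)$. ∎

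For a consistent partition $\mathcal U$, let $G_{\mathcal U}$ be the following grammar. Its variables are the blocks, and its start symbol is $U_\lambda$. Each item $(\mu,f)$ gives the production
$$U_\mu\to f(U_{\mu(f,1)},\dots,U_{\mu(f,r)}).$$
By consistency, $G_{\mathcal U}$ is shape-deterministic.

**Theorem 3.4.** *Suppose that $\mathcal U$ is safe and consistent and that every item is closed. Then $K(U_\mu)=K(A_\mu)$ for all $\mu\in P$. In particular, $L([G_{\mathcal U}])=L([G])$.*

*Proof.* We prove by induction on the skeleton $t=f(t_1,\dots,t_r)$ that, for all $\mu$, we have $t\in K(U_\mu)$ if and only if $t\in K(A_\mu)$.

If $f\notin D(U_\mu)$, then by (2) neither set contains $t$. Otherwise $f\in D(A_\mu)$ by Lemma 3.3. Take an item $(\nu,f)$ with $A_\nu=A_\mu$. By safety, $U_\nu=U_\mu$. The productions of shape $f$ for $A_\mu$ and for $U_\mu$ therefore have $i$-th variables $A_{\nu(f,i)}$ and $U_{\nu(f,i)}$, respectively. The claim follows from (1) and the inductive hypothesis for the $t_i$. ∎

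## 4. Inference of Linear and Context-Free Languages

We now construct a partition that meets the conditions of Theorem 3.4.

### 4.1 Use of the membership oracle

We say that an address $\mu$ *accepts* a skeleton $t$ if $t\in K(A_\mu)$. One query decides this. Take a member of $R$ with a node at address $\mu$, and replace the subtree at that node by $t$. Applying (1) along the path to the node shows that the result is in $L([G])$ exactly when $\mu$ accepts $t$.

For each item $(\mu,f)$, fix a subtree $s(\mu,f)$ of a member of $R$ whose root has address $\mu$ and shape $f$. We know without a query that $\mu$ accepts $s(\mu,f)$.

The partition is changed only by the procedure SPLIT$(U,t,\mu,\nu)$. It is called with $\mu,\nu\in U$, where $\mu$ is known to accept $t$ and $\nu$ is known not to. For each of the other $|U|-2$ members of $U$, it asks whether that member accepts $t$. It then replaces $U$ by two blocks, the members that accept $t$ and the rest.

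The splits are recorded in a binary tree whose leaves are the current blocks and whose inner nodes carry the skeletons used. The *separator* of two blocks is the skeleton at their lowest common ancestor. All addresses of one block accept it, no address of the other does, and the tree tells which block is which.

### 4.2 Inference Algorithm CID

The algorithm marks an item when it knows that the item is closed. The query in the second branch is called a *probe*. A probe is *positive* or *negative* according to its answer.

```
Algorithm CID (cyclic identification)
  input:   a representative sample R and an oracle for L([G]).
  output:  a grammar G' with L([G']) = L([G]).
  procedure:
  begin
    compute P, the items and the skeletons s(μ,f);
    start with the partition {P} and with all items unmarked;

    /* MAIN LOOP */
    repeat
      if there are μ, ν in one block U, f ∈ D(μ) ∩ D(ν) and i such that
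         μ(f,i) and ν(f,i) lie in different blocks
      then begin
        t0 := the separator of these two blocks;
        exchange μ and ν if necessary, so that μ(f,i) accepts t0;
        t := s(μ,f) with its i-th argument replaced by t0;
        SPLIT(U,t,μ,ν)
      end
      else if some item (ν,f) is unmarked
      then begin
        U := the block of ν;   g := next_U(f);
        if g ∈ D(ν) then mark (ν,f)
        else begin
          choose μ ∈ U with g ∈ D(μ);   t := s(μ,g);
          ask whether ν accepts t;                  /* probe at ν */
          if it does then mark (ν,f) else SPLIT(U,t,μ,ν)
        end
      end
      else output the grammar of the current partition and halt
    forever
  end.
```

**Example.** We use Takada's example $\{a^iba^i\mid i\ge0\}$, with productions $S\to aA$, $S\to b$, $A\to Sa$ and sample $R=\{[a[[b]a]]\}$. There are three addresses $\mu_1,\mu_2,\mu_3$, from the root downward. They carry the shapes $f_1=aS^0$, $f_2=S^0a$ and $f_3=b$, which we take in this order.

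1. The probe for $(\mu_1,f_1)$ asks about $[[b]a]$ and is negative.
2. SPLIT asks about $[a[[[b]a]a]]$, receives the answer no, and forms the blocks $U=\{\mu_1,\mu_3\}$ and $U'=\{\mu_2\}$.
3. Now $\mathrm{next}_U(f_1)=f_3$. The probe $[b]$ is positive, so $(\mu_1,f_1)$ is marked. The item $(\mu_2,f_2)$ is marked without a query.
4. The probe for $(\mu_3,f_3)$ asks about $[a[[a[[b]a]]a]]$ and is positive.

The output is $U\to aU'$, $U\to b$, $U'\to Ua$. The rule of Theorem 5.4 below saves the last of these four queries.

## 5. Correctness and Effectiveness for CID

We first show that CID halts with a correct grammar. We then bound its queries and its running time.

**Lemma 5.1.** *Throughout the run, the partition is safe and every marked item is closed. In every call SPLIT$(U,t,\mu,\nu)$, the address $\mu$ accepts $t$ and $\nu$ does not. CID halts after at most $m-1$ splits.*

*Proof.* The first two assertions hold at the start. Assume that they hold before an execution of the loop and that the earlier splits were correct.

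In the first branch, $\mu(f,i)$ accepts $t_0$ and $\nu(f,i)$ does not. For $j\ne i$, the $j$-th argument of $s(\mu,f)$ is accepted by $\mu(f,j)$. By (1) and Lemma 3.1(a), $\mu$ accepts $t$ and $\nu$ does not. In the second branch, SPLIT is called with $t=s(\mu,g)$ after a negative probe at $\nu$, so the same is true.

Whether an address accepts $t$ depends only on its variable. Hence a split keeps the partition safe, and by Lemma 3.2 the marked items stay closed. An item $(\nu,f)$ is marked only if $g\in D(\nu)$ or $\nu$ accepts a skeleton with root $g$. In both cases $g\in D(A_\nu)$, so the item is closed.

Each execution except the last marks an item or adds a block. There are $e$ items and at most $m$ blocks, so CID halts as claimed. ∎

**THEOREM 5.2.** *CID identifies every shape-deterministic grammar $G$ from every representative sample. If $G$ is a canonical linear grammar, the output is $G$ up to the names of the variables.*

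*Proof.* When CID halts, the partition is consistent and all items are marked. Lemma 5.1 and Theorem 3.4 give the first statement.

Let $G$ be canonical. If $U_\mu=U_\nu$, then $K(A_\mu)=K(A_\nu)$ by Theorem 3.4, and so $A_\mu=A_\nu$. The converse holds by safety. Thus blocks correspond bijectively to variables, and by Lemma 3.1 the productions correspond as well. ∎

For a canonical grammar, adding a final state and a dead state to the blocks gives the minimal automaton of the control set, which is the form of output used by LID.

**THEOREM 5.3.** *For a shape-deterministic grammar with $m$ variables and a representative sample, the number of queries made by CID is at most*
$$e+\sum_{j=1}^{m-1}(v-j)\ \le\ mn-\frac{m(m+1)}2 .$$

*Proof.* A positive probe marks an item, and marks are never removed. So there are at most $e$ positive probes.

Every other query belongs to a split. Define the *cost* of a split as the number of queries inside SPLIT, plus one if a negative probe caused it. Splitting $U$ costs at most $|U|-1$. Before the $j$-th split there are $j$ blocks, so $|U|\le v-j+1$ and the cost is at most $v-j$.

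There are at most $m-1$ splits and $m\le v$, which gives the first bound. Since $v\le e=n-1$, it is at most $\sum_{j=1}^{m}(n-j)$. ∎

**THEOREM 5.4.** *Under the same assumptions, CID makes at most $\binom{n-1}{2}+1$ queries. If it reaches this number, the answer to its last query can be computed from the preceding part of the run. With that query omitted, it makes at most $(n-1)(n-2)/2$ queries.*

*Proof.* If $v=1$, no query is made. Let $v\ge2$, and let the final partition have $v-d$ blocks. Let $b$ be the number of addresses in final blocks of size at least two. Then $b\le2d$, with equality only if all these blocks have size two.

A positive probe at $\nu$ shows that $D(A_\nu)\ne D(\nu)$. By (2), the final block of $\nu$ is then not $\{\nu\}$. Each of the $v-b$ addresses in singleton blocks has at least one item, so the number of positive probes is at most
$$e-(v-b)\le e-v+2d.$$
The splits cost at most
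$$\sum_{j=1}^{v-d-1}(v-j)=\binom v2-\binom{d+1}2 .$$
Since $e\ge v\ge2$, we have $\binom e2-\binom v2\ge2(e-v)$. The total number of queries is therefore at most
$$\binom e2-(e-v)+\frac{d(3-d)}2\ \le\ \binom e2+1 .$$

Suppose that the total equals $\binom e2+1$. Then every estimate above is an equality, which has three consequences.

1. We have $e=v$ and $d\in\{1,2\}$.
2. The final partition consists of $d$ pairs, together with singletons. There are exactly $2d$ positive probes, one at each address in these pairs.
3. The $j$-th split costs exactly $v-j\ge1$ and divides a block of size $v-j+1$, all other blocks being singletons. So the last split, if there is one, produces parts of sizes 2 and 1 when $d=1$, and of sizes 2 and 2 when $d=2$.

Now suppose that CID has made $\binom e2$ queries and is about to make another. Then 1–3 hold for this run, and this query is its last.

If the query is a probe, then by 2 it is positive exactly when the number of earlier positive probes is odd.

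Otherwise the query places the last remaining address $\xi$ in a call SPLIT$(U,t,\mu,\nu)$. Every split costs at least one query, so this is the last split. If $|U|=4$, then $\xi$ belongs to the part that so far has one member. If $|U|=3$, then $\xi$ belongs to the pair, because $\mu$ and $\nu$ are separated. By 2, its partner is whichever of $\mu$ and $\nu$ has had a positive probe. In each case the answer is known. ∎

**THEOREM 5.5.** *Let $\|R\|$ be the total length of the strings in $R$ and $\ell$ their maximum length. Every query of CID has length at most $(m+1)\ell$. Apart from writing its queries, CID can be implemented in $O(\|R\|\log\|R\|+mn)$ steps on a random access machine.*

*Proof.* By induction, the skeleton used in the $j$-th split has length at most $j\ell$. The skeleton in a probe has length at most $\ell$. A query inserts one such skeleton into a member of $R$, which gives the bound on the length.

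Parsing $R$, numbering its shapes, and collecting the addresses and items take $O(\|R\|\log\|R\|)$ steps by sorting. At the start and after each split, bucket sort the items by block and shape. In $O(n)$ steps this gives all the functions $\mathrm{next}_U$, and an address $\mu\in U$ with $g\in D(\mu)$ for each $g\in D(U)$.

Consistency is checked once for each partition, by comparing the children of each item with those of the first item in its bucket. The ranks of all items add up to $v-1$, so this takes $O(n)$ steps. A separator is found in $O(m)$ steps. A new skeleton is stored as an item, an index and a pointer to an older skeleton. Thus each of the at most $m$ partitions costs $O(n)$ steps. ∎

For regular sets no brackets are needed.

**Corollary 5.6.** *Let a deterministic finite automaton have $m\ge1$ live states, that is, states on accepting runs. Let $W$ be a nonempty finite set of accepted strings whose runs use every transition between live states, and let $W$ have $v$ prefixes. Given $W$, the accepted language can be identified with at most $(m+2)v$ ordinary membership queries.*

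*Proof.* Query the $v$ prefixes and add the accepted ones to $W$. Consider the grammar on the live states with a production $q\to aq'$ for each transition and $q\to\lambda$ for each final state. It is shape-deterministic. Every live state is reached by a prefix, so the enlarged set gives a representative sample. This sample has $v$ addresses and at most $2v$ items.

A skeleton built from the shapes $aS^0$ and $\lambda$ is determined by its string of letters, so ordinary queries answer the queries of CID. By Theorem 5.3 the total is at most $v+2v+(m-1)v$. ∎

## 6. Optimality of CID

In this section we prove lower bounds for arbitrary algorithms, with no limit on running time. A randomized algorithm has *error $\varepsilon$* on a class of grammars if it identifies each member, from each representative sample, with probability at least $1-\varepsilon$. Correct deterministic algorithms have error 0. The first lemma is a standard argument (compare Angluin, 1981, 1988).

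**Lemma 6.1.** *Let $R$ be representative for each of $G_0,G_1,\dots,G_M$. Suppose that the symmetric differences $\Delta_i$ of $L([G_i])$ and $L([G_0])$, for $1\le i\le M$, are nonempty and pairwise disjoint. Then an algorithm with error $\varepsilon$ on these grammars makes at least $(1-2\varepsilon)M$ queries in expectation on $G_0$ and $R$.*

*Proof.* Let $p_i$ be the probability that the run on $G_0$ queries a member of $\Delta_i$. With the same random choices, the runs on $G_0$ and $G_i$ agree unless this happens. So the run on $G_i$ outputs a grammar for $L([G_0])$ with probability at least $1-\varepsilon-p_i$. That output is wrong, and hence $p_i\ge1-2\varepsilon$. By disjointness, the expected number of queries is at least $\sum_ip_i$. ∎

Call a grammar *right-linear* if its productions have the forms $A\to aB$ and $A\to a$. A skeleton with these shapes is determined by its string of letters, and every other query has the answer no. We therefore omit the brackets.

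In a shape-deterministic right-linear grammar, variables that generate the same language have the same shapes, and their corresponding successors again generate the same language. Merging such variables gives a canonical grammar with the same parenthesis language, and a representative sample remains representative. So the grammars $G_1,\dots,G_M$ in Lemma 6.1 need only be shape-deterministic.

**THEOREM 6.2.** *Let $n\ge2$ and $k\ge n-1$. There is a sample $R$ with $n$ prefixes for which the following hold.*

*(a) Let $1\le m\le n-1$. A deterministic algorithm that identifies all canonical right-linear grammars with at most $m$ variables makes, on $R$ and one of these grammars, at least*
$$mn-\frac{m(m+1)}2-(n-1)$$
*queries.*

*(b) An algorithm with error $\varepsilon$ on all canonical right-linear grammars makes, on $R$ and one of these grammars, at least $(1-2\varepsilon)(n-1)(n-2)/2$ queries in expectation.*

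*Proof.* Put $e=n-1$ and $R=\{a_1a_2\cdots a_e\}$, with distinct letters $a_i$. For an equivalence relation $\sim$ on $\{1,\dots,e\}$, let $G_\sim$ have the classes $\langle i\rangle$ as variables, the start symbol $\langle1\rangle$, and the productions
$$\langle i\rangle\to a_i\langle i+1\rangle\quad(i<e),\qquad\langle e\rangle\to a_e .$$
Each letter occurs in just one production. Hence $G_\sim$ is canonical and $R$ is representative for it.

Only strings $a_{i_1}\cdots a_{i_p}$ with $i_p=e$ and all other indices below $e$ can be generated. Such a string is generated if and only if
$$1\sim i_1\quad\text{and}\quad i_q+1\sim i_{q+1}\ \text{ for }1\le q<p.\tag{3}$$
In particular, $a_1\cdots a_{i-1}a_j\cdots a_e$ is generated if and only if $i\sim j$. So distinct relations give distinct languages.

For (b), let $G_0$ come from the equality relation. Take one further grammar for each pair $i<j$, merging that pair only. A string added by this grammar requires $i\sim j$ in (3), so no other of these grammars adds it. Lemma 6.1 applies with $M=\binom e2$.

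For (a), we use the adversary of Liu and Mukherjee (2022), extended to the conjunctions (3). It keeps a graph $H$ on $\{1,\dots,e\}$, initially without edges. Call a relation *admissible* if it has at most $m$ classes and no class contains an edge of $H$. The adversary answers as follows.

- If the query is not of the form above, it answers no.
- If all the conditions (3) hold in every admissible relation, it answers yes.
- Otherwise it picks a condition $i\sim j$ that fails in some admissible relation, adds the edge $\{i,j\}$, and answers no.

An admissible relation always remains, and every admissible relation agrees with all answers given. So when a correct algorithm halts, exactly one relation is admissible. It has exactly $m$ classes $V_1,\dots,V_m$, since otherwise one of its classes could be divided.

The remaining count is that of Truszczyński (1984) and Xu (1990). Each union $V_i\cup V_j$ with $i\ne j$ induces a connected subgraph of $H$. Otherwise, exchanging the two classes on one component would give a second admissible relation. Hence the number of edges is at least
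$$\sum_{i<j}(|V_i|+|V_j|-1)=(m-1)e-\binom m2 ,$$
which equals the stated bound. Each query added at most one edge. ∎

By Theorems 5.4 and 6.2(b), the worst-case number of queries for Takada's problem is exactly $(n-1)(n-2)/2$ whenever $k\ge n-1$. We next consider fixed alphabets.

**THEOREM 6.3.** *Let $m\ge3$, and consider any algorithm with error $\varepsilon$ on all canonical right-linear grammars over $k$ letters.*

*(a) Let $k\ge2$ and $n\ge8m$. For some such grammar with $m$ variables and some representative sample with at most $n$ prefixes, the expected number of queries is at least $(1-2\varepsilon)(m-2)n/32$.*

*(b) Let $k\ge4$. For some such grammar with $m$ variables there are representative samples with $n$ prefixes, for infinitely many $n$, on which the expected number of queries is at least*
$$(1-2\varepsilon)\Bigl(\frac{k-1}{k+2}-o(1)\Bigr)(m-2)n .$$
*Here $o(1)$ refers to $n\to\infty$ with $k$ and $m$ fixed.*

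*Proof.* Let $\Sigma=\{0,\dots,k-1\}$. For (a) we use only the letters 0 and 1, and so take $k=2$. We write $\sigma$ and $\tau$ for the letters 0 and 1 when they end a string, that is, when a terminal production generates them. Put $h=m-2$. Let $G_0$ have the variables $S,Q,C_1,\dots,C_h$, with $C_0$ standing for $Q$, and the productions
$$S\to0Q\mid1C_h,\qquad Q\to cQ\mid\sigma\quad(c\in\Sigma),$$
$$C_j\to0C_{j-1}\mid cQ\mid\sigma\quad(1\le j\le h,\ c\ne0),\qquad C_1\to\tau .$$
Then $Q$ generates $\Sigma^*\sigma$, each $C_j$ with $j\ge1$ generates $\Sigma^*\sigma\cup\{0^{j-1}\tau\}$, and $S$ does not generate $\sigma$. So $G_0$ is canonical. The set
$$R_1=\{10^i\sigma,\ 10^ic\sigma\mid0\le i\le h,\ c\in\Sigma\}\cup\{10^{h-1}\tau\}$$
has $2k(h+1)+3$ nonempty prefixes, counted as associate words. It uses $S\to1C_h$ and all productions of $Q,C_1,\dots,C_h$. This remains true in the variants below. In those variants, too, every variable other than $S$ generates all of $\Sigma^*\sigma$. So their languages differ from $L(G_0)$ only in strings ending in $\tau$.

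(a) Let $R=R_1\cup\{0y\sigma\mid y\in\{0,1\}^*,\ |y|\le p+1\}$. It has $2^{p+3}+4m-2$ prefixes. Choose the largest $p\ge0$ for which this number is at most $n$. Then $2^{p+4}>n-4m\ge n/2$, so $2^p>n/32$.

For $x=x_1\cdots x_p\in\{0,1\}^p$ and $1\le j\le h$, form $G_{x,j}$ from $G_0$ by adding variables $X_0,\dots,X_p$ and replacing $S\to0Q$ by $S\to0X_0$. Add the productions
$$X_{i-1}\to x_iX_i\quad(1\le i\le p),\qquad X_p\to1C_j,\qquad X_i\to\sigma\quad(0\le i\le p).$$
For each $X_i$, also add $X_i\to cQ$ for the one letter $c$ on which it does not yet lead to a variable.

The sample $R$ is representative for $G_0$ and for each $G_{x,j}$. The grammar $G_{x,j}$ adds exactly the string $0x10^{j-1}\tau$ to $L(G_0)$, and these strings are distinct. Lemma 6.1 applies with $M=2^ph$.

(b) Let $\Gamma=\{1,\dots,k-1\}$, $r=k-1\ge3$ and $p\ge2$. Take a de Bruijn word $w$, that is, a word over $\Gamma$ of length $r^p+p-1$ that contains every word of $\Gamma^p$ as a factor (Good, 1946). For each $y\in\Gamma^{p-1}$, choose a prefix $w_y$ of $w$ that ends in $y$. Put
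$$R=R_1\cup\{0w\sigma\}\cup\{0w_y\sigma,\ 0w_y0\sigma\mid y\in\Gamma^{p-1}\}.$$
This sample is representative for $G_0$, and it has $n=(r+3)r^{p-1}(1+o(1))$ prefixes as $p\to\infty$.

Let $x\in\Gamma^p$ not be a power of one letter, and let $1\le j\le h$. Write $\kappa(z)$ for the length of the longest prefix of $x$ that is a suffix of $z$. Form $G_{x,j}$ from $G_0$ by adding variables $X_0,\dots,X_{p-1}$ and writing $X_p$ for $C_j$. Delete $S\to0Q$ and the productions $C_j\to cQ$ with $c\in\Gamma$. Add
$$S\to0X_0,\qquad X_i\to cX_{\kappa(x_1\cdots x_ic)}\quad(0\le i\le p,\ c\in\Gamma),\qquad X_i\to0Q\mid\sigma\quad(i<p).$$
The $X_i$ form the pattern-matching automaton for $x$ (Knuth, Morris and Pratt, 1977): reading $z\in\Gamma^*$ from $X_i$ leads to $X_{\kappa(x_1\cdots x_iz)}$.

We check that $R$ uses every production of $X_i$ for $i<p$. There is a word $y\in\Gamma^{p-1}$ with $\kappa(y)=i$ and $y\ne x_2\cdots x_p$. For $i=p-1$ take $y=x_1\cdots x_{p-1}$. For $i<p-1$ take $y=c^{p-1-i}x_1\cdots x_i$ with $c\in\Gamma\setminus\{x_1,x_2\}$. A prefix of $w$ that ends in $y$ does not end in $x$, so it leads from $X_0$ to $X_i$. Each word $yc'$ with $c'\in\Gamma$ is a factor of $w$, and the two sample strings for $w_y$ supply the remaining two productions. Hence $R$ is representative for $G_{x,j}$.

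A derivation that ends in $\tau$ never visits $Q$. It follows that $G_{x,j}$ adds exactly the strings
$$0z0^{j-1}\tau\quad(z\text{ ends in }x),\qquad10^{h-j}z0^{j-1}\tau\quad(xz\text{ ends in }x),$$
where $z$ is a nonempty word over $\Gamma$. Such a string determines $j$ and $z$. In both cases $xz$ ends in $x$, and so by induction $xz^p$ ends in $x$. Thus $x$ consists of the last $p$ letters of $z^p$, and the string determines $x$ as well.

The sets of added strings are therefore nonempty and pairwise disjoint. Lemma 6.1 applies with
$$M=(r^p-r)h=\Bigl(\frac r{r+3}-o(1)\Bigr)hn .\qquad∎$$

Theorem 6.3 determines the order of growth for a fixed alphabet. We do not know the exact leading constant in that case.

Finally, structural inference of context-free languages is often stated for *backwards-deterministic* grammars, in which distinct productions have distinct right sides. The bound $O(mn)$ does not extend to that class.

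**Proposition 6.4.** *Let $r\ge3$ and $k\ge2r$. A deterministic algorithm that identifies all backwards-deterministic context-free grammars with at most five variables needs $r(r-1)$ queries on some representative sample with $n=2r+2$.*

*Proof.* Let $G_0$ have the productions $S\to AB$, $A\to a_p$ and $B\to b_p$ for $1\le p\le r$, and let $R=\{[[a_p][b_p]]\mid1\le p\le r\}$. For $i\ne j$, form $G_{i,j}$ by replacing $A\to a_i$ and $B\to b_j$ with $A'\to a_i$ and $B'\to b_j$, and adding $S\to A'B$ and $S\to AB'$. All these grammars are backwards-deterministic, and $R$ is representative for each of them because $r\ge3$. The language $L([G_{i,j}])$ differs from $L([G_0])$ only in lacking $[[a_i][b_j]]$. Apply Lemma 6.1. ∎
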